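# Agreeing by Repetition: Exact Logarithmic Regret in Multi-Agent Information Asymmetric Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-agent cascading bandit of Guo et al. (2025), $M$ players each choose one coordinate of every item in a list of length $K$, and each player receives a private click. We determine the optimal regret up to doubly logarithmic terms. For $K\ge2$ we give a deterministic strategy, `mCascadeCertify`, with regret at most
$$\frac{c^*}{M}\log T+O(\log\log T\cdot\log\log\log T),$$
where $c^*$ is the optimal single-agent constant. The players never observe one another's actions, and attraction probabilities may be tied. The constant in the remainder is polynomial in the number of items and the inverse gap. Any learner with polynomial gap dependence and polylogarithmic regret incurs at least $(c^*/M)\log T-O(\log\log T)$, even if it sees all $M$ clicks. When actions are observed, we remove the factor $\log\log\log T$, and we give a second algorithm whose additive term is free of gaps.

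**Keywords:** Cascading Bandits, Multiplayer, Information Asymmetry, Implicit Communication, Asymptotic Optimality

## 1 Introduction

The cascade model describes a user who reads a ranked list from the top and clicks the first attractive item. In the associated bandit problem (Kveton et al., 2015; Combes et al., 2015), a learner must find the $K$ most attractive items from such clicks.

Guo et al. (2025) combined this problem with the information asymmetric framework of Chang et al. (2022). Each of $M$ players has $L$ actions, and their choices combine into $N=L^M$ joint items. In Problem B the players see each other's actions but receive independent clicks. In Problem C the actions are hidden as well. With $\Delta_e$ denoting the gap between item $e$ and the $K$-th best item, their main result (Theorem 5 there) bounds the regret in Problem B by
$$\sum_{e>K}\frac{12+48K+48\sqrt K}{\Delta_e}\log T+\Big(\frac{\pi^2}{3}M+2\Big)N. \tag{1}$$
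For Problem C they obtain $\log T$ times a diverging factor. Both proofs require a unique optimal set, and neither bound benefits from the team receiving $M$ clicks per round.

**Our contribution.** The team can use all $M$ clicks at almost no cost.

- **Problem C.** Our main result, Theorem 4, attains the optimal coefficient $c^*/M$ of $\log T$ for every $K\ge2$, with a finite-time remainder of order $\log\log T\cdot\log\log\log T$. Ties are allowed. Although actions are hidden, the coefficient is smaller than the one in (1) by a factor of at least $24K^2M$.
- **Problem B.** The same coefficient is attained for every $K\ge1$, with a remainder of order $\log\log T$. For short horizons, Theorem 3 keeps the form of (1) and replaces its factor of order $K$ by one of order $1/(KM)$.
- **Lower bound.** Theorem 5 shows that the coefficient is optimal, and that a strategy with polynomial gap dependence can save at most $O(\log\log T)$ on the leading term.

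The difficulty in Problem C is reliability. A misunderstanding can cause linear regret, so its probability must be about $1/T$. Sending even one bit that reliably by playing bad lists costs order $\log T$, which spoils the coefficient. We use repeated items to build cheap messages that can be erased but are essentially never misread. We then settle the remaining uncertainty with an alarm that costs nothing unless it is raised.

**Related Works.** The constant $c^*$, and the idea of exploring one item at a time at the top of the list, are due to Combes et al. (2015). Vial et al. (2022) explain why cascades call for variance-aware confidence bounds.

Wang et al. (2026) extend the multi-agent model to multiple clicks. They obtain regret of order $\log T\log\log T$ in Problem C and leave lower bounds open. For $K=1$ in Problem B, Nguyen et al. (2026) refine the interval method of Chang and Lu (2023) to reach the coefficient $2c^*$, and ask whether signalling can divide it by $M$. Parada et al. (2026) pool estimates through observed actions in a continuous action space.

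Several of our tools adapt known ideas. Sending statistics through actions comes from Boursier and Perchet (2019). For collision models, Shi et al. (2020) code over a channel with one-sided errors, and Huang et al. (2022) calibrate such a channel without prior knowledge. Our acknowledgment step follows graded broadcast (Feldman and Micali, 1997), and the obstacle it addresses is the coordinated attack problem (Halpern and Moses, 1990). Approaching a stopping boundary in a few undershooting batches is a device from multistage testing (Lorden, 1983; Bartroff, 2007). The lower bound uses the method of Lai and Robbins (1985) in the second-order form of Garivier et al. (2019).

## 2 Preliminaries and Problem Statements

### 2.1 Multi-Agent Cascading Bandits

Identify each player's $L\ge2$ actions with the integers modulo $L$. The set of joint items is $E=\mathbb Z_L^M$, of size $N$, and $1\le K<N$. For $y\in E$, let $y^{+i}$ be $y$ with its $i$-th coordinate increased by one.

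In each round every player chooses a sequence of $K$ actions. The $k$-th actions together form the $k$-th item of the list $A_t$. Each player has its own user, who draws a Bernoulli$(w_e)$ variable for every item $e$ and clicks the first position whose item has draw $1$. Draws are independent across items, users and rounds. The player sees the position of its user's click, or that there was none. The items up to and including the click are *examined*; if there is no click, all listed items are.

**Remark 1.** As in Guo et al. (2025, Remark 2), a list may repeat an item, and the copies share one draw. A second copy is therefore never clicked.

**Problem B.** *Asymmetry in Rewards.* Each player sees $A_t$ and its own click.

**Problem C.** *Asymmetry in Actions and Rewards.* Each player sees only its own actions and its own click.

The players know $K,L,M,T$ and their own indices. Before play they agree on a strategy, including an order on $E$ that settles all arbitrary choices.

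For the analysis, label the items so that $w_1\ge\dots\ge w_N$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\operatorname{reg}(A_t),\qquad \operatorname{reg}(A)=\prod_{e\in A}(1-w_e)-\prod_{k\le K}(1-w_k),$$
where the first product runs over the distinct items of $A$.

### 2.2 Gaps and Splits

Let $\mathrm{kl}$ be the Bernoulli relative entropy, and put
$$\Delta_e=w_K-w_e,\qquad \Pi=\prod_{k<K}(1-w_k),\qquad c^*(w)=\Pi\sum_{e:\Delta_e>0}\frac{\Delta_e}{\mathrm{kl}(w_e,w_K)}.$$
For $\Delta_e>0$ we have $\mathrm{kl}(w_e,w_K)\ge\Delta_e^2/(2w_K)$. Also $w_K\Pi\le w_K(1-w_K)^{K-1}\le1/K$. Hence
$$c^*(w)\le\frac2K\sum_{e:\Delta_e>0}\frac1{\Delta_e},$$
which gives the factor $24K^2M$ in the comparison with (1).

For $w\in(0,1)^N$, the *gap* $g=g(w)$ is the smallest positive number among all $w_e$, $1-w_e$ and $|\Delta_e|$. The players do not know $g$. We write $C$ for absolute constants and $Q$ for quantities of the form $(N/g)^C$. Both may change from line to line.

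**Definition 2.** A *split* is a pair $(S,U)$ of disjoint sets of items with $|S|<K\le|S|+|U|$. A list is *admissible* if it has $K$ distinct items, contains $S$, and lies in $S\cup U$.

For $e\in S\cup U$, let $A(e)$ be an admissible list beginning with $e$. For any other $e$, let $A(e)$ consist of $e$, then $S$, then $K-1-|S|$ items of $U$.

The *true split* has $S=\{e:w_e>w_K\}$ and $U=\{e:w_e=w_K\}$.

Under the true split, admissible lists are optimal, and $\operatorname{reg}(A(e))=\Pi\Delta_e$ for $e\notin S\cup U$.

## 3 Main Results and Algorithms

### 3.1 Problem B: Information Asymmetry in Rewards

When actions are observed, a player can announce one bit per round, at regret at most one. Algorithm 1 uses announcements to run successive acceptance and rejection on pooled data. Its random lists come from a seed agreed upon before play.

> **Algorithm 1: `mCascadePool`**
>
> Start with $S=\emptyset$, $U=E$, $q=1$. For phases $r=0,1,\dots$:
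>
> 1. Put $k=K-|S|$. If $k=0$, play $S$ forever. If $k=|U|$, play $S\cup U$ forever.
> 2. Put $\epsilon=2^{-r}$, $\alpha=\epsilon/16$ and $m=\lceil 20000\,q\log T/(M\epsilon^2)\rceil$.
> 3. Repeatedly play a uniformly random ordered $k$-subset of $U$, followed by $S$. After $m,2m,4m,\dots$ such rounds, each player announces whether its user has examined every item of $U$ at least $m$ times in them. Stop when all say yes.
> 4. For each $e\in U$, each player announces the mean of its first $m$ observations of $e$, rounded to the nearest multiple of $\alpha$. Let $\hat w_e$ be the average over players.
> 5. Let $x\ge x'$ be the $k$-th and $(k+1)$-th largest estimates. Move $e$ to $S$ if $\hat w_e>x'+3\alpha$, and discard it if $\hat w_e<x-3\alpha$. Replace $q$ by $\min\{q,\max\{x'+4\alpha,\epsilon/2\}\}$.

**Theorem 3.** *In Problem B, for every $w\in[0,1]^N$ with $w_K>w_{K+1}$ and every $T\ge2$,* `mCascadePool` *satisfies*
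$$R_T\le\frac{C\log T}{KM}\sum_{e>K}\frac1{\Delta_e}+CMN\log^2N.$$

The proof is in Section 4.1. Compared with (1), the leading term gains a factor of order $K^2M$, and the additive term loses a factor of order $\log^2N$.

### 3.2 Problem C: Information Asymmetry in Actions and Rewards

Let $K\ge2$. Fix an *anchor* item $y$, of which each player needs to know only its own coordinate. A player is *quiet* if it plays its coordinate of $y$ in every position. Player $i$ *pulses* if it adds one to that coordinate in position 1 and in position 2 in alternate rounds, leaving the other positions unchanged.

If everyone is quiet, position 2 is never clicked, by Remark 1. If $i$ pulses and the others are quiet, position 2 is clicked with probabilities $(1-w_{y^{+i}})w_y$ and $(1-w_y)w_{y^{+i}}$ in turn. Their sum is at least $v=\min\{w_y,1-w_y\}$, so
$$\mathbb P(\text{a given player sees no click at position 2 in }2n\text{ pulsing rounds})\le e^{-nv}. \tag{2}$$

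Algorithm 2 uses this channel directly. It supplies our initial guess, and it is also our fallback.

> **Algorithm 2: `mCascadeSift`$(H)$**, run for $H$ rounds
>
> Put $\mu=\lceil100\log H\rceil$. The anchor is the first item of $E$ in the agreed order.
>
> 1. For $n=\mu,2\mu,4\mu,\dots$, everyone is quiet for $n$ rounds. In the next $2n$ rounds, player 1 pulses if it has just seen at least $\mu$ clicks and at least $\mu$ non-clicks. Otherwise it stays quiet, as do the others. Player 1 leaves the loop after pulsing. Another player leaves it if it saw a click at position 2 in those $2n$ rounds.
> 2. From now on, player 1 sends a bit in $2n$ rounds by pulsing or staying quiet, while the others are quiet.
> 3. Start from the split $(\emptyset,E)$. For $r=0,1,\dots$, put $\epsilon=2^{-2^r}$ and play $A(e)$ for $\mu/\epsilon^2$ rounds for each $e\in U$. Let $\hat w_e$ be player 1's estimate from position 1, and $x$ the $(K-|S|)$-th largest estimate. Player 1 moves $e$ to $S$ if $\hat w_e>x+\epsilon/2$ and discards it if $\hat w_e<x-\epsilon/2$. It then sends the new split in $2N$ bits. A received string that is not a split is ignored.

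The main algorithm uses the parameters
$$\lambda=\log T,\qquad \Lambda=\lceil100N\lambda\rceil,\qquad \ell=\lceil\log\Lambda\rceil,\qquad \Gamma=\log(T\Lambda^2).$$
Its messages, tests and alarms are defined directly after it.

> **Algorithm 3: `mCascadeCertify`**
>
> **Stage 1: guess** ($\Lambda^7$ rounds). Run `mCascadeSift`$(\Lambda^7)$. Each player's *home list* is $A(e)$, computed from its own split, where $e$ is the first item of $U$.
>
> **Stage 2: measure** ($\Lambda^3$ rounds). Each player plays its coordinates of its home list. The resulting item in position 1 becomes the anchor $y$. Player $j$ records its click frequency $\hat p_j$ at position 1 and sets
> $$h_j=\Big\lceil\frac{12}{\min\{\hat p_j,1-\hat p_j\}+2/\Lambda}\Big\rceil\le6\Lambda.$$
> Player 1 sets $z=\hat p_1-8/\Lambda$.
>
> **Stage 3: certify** ($\Lambda^7$ rounds). A player may become *lost*, and is then quiet for the rest of the stage.
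>
> 1. Player 1 sends its split and $z$. A player holding a different split becomes lost.
> 2. The players test each $e\notin S\cup U$ in turn. A player that is not lost after the tests is *ready*.
> 3. Each player in turn, unless lost, sends a fixed acknowledgment message. A player that is not lost after the acknowledgments is *confirmed*. It plays its home list until the stage ends.
>
> **Stage 4: monitor.** Players that are not ready stay quiet. In epoch $r=0,1,\dots$, put $\delta_r=2^{-r}/\Lambda$.
>
> 1. Each $e\in E$ gets a period of $4^r\Lambda^3$ rounds. If $e\in S\cup U$, play $A(e)$ and form a private estimate $\hat w_e$ from position 1. Otherwise play the home list.
> 2. A player is *satisfied* if it is confirmed and its estimates obey three conditions:
>    - $\hat w_e\in[2/\Lambda,1-2/\Lambda]$ for $e\in S\cup U$;
>    - $\hat w_e\ge\hat w_y-2\delta_r$ for $e\in S\cup U$;
>    - $\hat w_e\le\hat w_y+2\delta_r$ for $e\in U$.
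>
>    Here the player takes $y$ to be the first item of its set $U$.
> 3. Each player in turn gets an alarm window. It raises the alarm if it is ready but not satisfied.
> 4. At the end of the epoch, a player that is not satisfied, or that heard an alarm, switches permanently to a fresh run of `mCascadeSift`$(T)$.

**Messages.** Fix a binary code of length $\beta=1000N\ell$, with minimum distance greater than $\beta/4$ and at least $e^{\beta/8}$ words. Such a code exists by the greedy Gilbert–Varshamov construction, and it has enough words for every message we send.

Each symbol takes two *slots* of $36\Lambda$ rounds. The sender pulses in the first slot for a 0 and in the second for a 1. In each slot, player $j$ is quiet (or pulses) for the first $6h_j$ rounds and then plays its home list. It listens for a click at position 2 only during the first $2h_j$ rounds.

A symbol is *erased* unless such a click is heard in exactly one of its two slots. If at most $\beta/4$ symbols are erased and a valid message matches the others, the listener decodes that message. Otherwise it becomes lost.

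**The test of item $e$.** The players play $A(e)$ in *blocks* of $\ell$ rounds. At a *report*, each player sends its number of clicks at position 1 since the previous report. Let $\bar Y_n$ be the pooled click frequency after $n$ blocks. Put $\phi(x)=\mathrm{kl}(x,z)$ for $x<z$ and $\phi(x)=0$ otherwise, and let
$$f(n)=\frac{\Gamma}{M\ell\,\phi(\bar Y_n)}\in(0,\infty].$$
The first report is at $n_0=\lceil\lambda^{3/4}\rceil$. At a report at $n$, the *deficit* is $d=f(n)-n$. If $d\le0$, the item is *certified* and the test ends. Otherwise the next report is at
$$n+\max\{1,\lceil d-d^{3/4}\rceil\}.$$
If this exceeds $\Lambda^2$, or if $d=\infty$, the test ends at once and the players become lost.

Stage 3 thus needs at most $N\ell\Lambda^2$ sampling rounds and $3NM\Lambda^2$ messages of $72\Lambda\beta$ rounds each. For $T\ge100$ this fits in $\Lambda^7$ rounds, because $M\le N\le\Lambda/400$ and $\beta\le\Lambda^2$.

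**Alarms.** A window lasts $\Lambda^3$ rounds. Let $x$ be the first item of $S$, or of $U$ if $S$ is empty. The window of player $i$ takes one of two forms.

- If $x^{+i}\notin S\cup U$, the list is $A(x)$. Player $i$ raises the alarm by turning the first item into $x^{+i}$. A player hears an alarm if its click frequency at position 1 is below $z+3/(2\Lambda)$.
- If $x^{+i}\in S\cup U$, the list is an admissible one beginning with $(x,x^{+i})$. One exists, because either $x\in S$ and $|S|<K$, or $S=\emptyset$ and $K\ge2$. Player $i$ raises the alarm by turning the second item into $x$. A player hears an alarm if it sees no click at position 2.

In both forms the list is admissible when no alarm is raised. The second form gives a player a voice even when ties make its actions irrelevant to the attraction probabilities.

**Theorem 4.** *There is an absolute constant $C$ such that the following hold for every $w\in(0,1)^N$ and every $T\ge100$.*

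*(a) In Problem C with $K\ge2$,* `mCascadeCertify` *satisfies*
$$R_T\le\frac{c^*(w)}M\log T+\Big(\frac Ng\Big)^{C}\log\log T\cdot\log\log\log T.$$

*(b) In Problem B with $K\ge1$, a deterministic variant satisfies*
$$R_T\le\frac{c^*(w)}M\log T+\Big(\frac Ng\Big)^{C}\log\log T.$$

The proof is in Section 4.2. We first show that, outside an event of probability $O(N/T)$, even a wrong guess costs only $Q\Lambda^7$. The guess and the messages then need to succeed only with probability $1-\Lambda^{-8}$, which is cheap.

### 3.3 A Lower Bound

A *central* learner chooses the whole list and sees all $M$ clicks. It can imitate any strategy for Problem B or C.

Call a family of strategies, one for each horizon, *efficient* if for some $a>0$ it has $R_T\le a(\log T/g(w))^a$ for all $w\in(0,1)^N$ and $T\ge100$. The strategies of Theorem 4 are efficient.

**Theorem 5.** *For every efficient family of central learners and every $w\in(0,1)^N$,*
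$$R_T\ge\frac{c^*(w)}M\log T-O(\log\log T).$$
*If the family only satisfies $R_T\le T^{o(1)}$ on each instance, then $\liminf_{T}R_T/\log T\ge c^*(w)/M$.*

## 4 Regret Analysis

In the upper bounds we assume $T\ge N$, since otherwise $R_T\le N$. Regret is nonnegative in each round, so we may let a phase or stage run past the horizon when bounding its cost.

### 4.1 Problem B

**Proof (Theorem 3).** The update rule keeps $\epsilon\le q\le1$. Call the state at the start of a phase *valid* if
$$S\subseteq\{1,\dots,K\}\subseteq S\cup U,\qquad q-\epsilon\le w_e\le q\ \ (e\in U),\qquad w_e\ge q/4\ \ (e\in S).$$
The initial state is valid.

Whether an item is examined is independent of its own draw, so its observations are i.i.d. In a valid state their variance is at most $q$. By Bernstein's inequality, the mean of $Mm$ observations is within $\epsilon/32$ of $w_e$ except with probability
$$2\exp\big(-Mm\epsilon^2/(3072q)\big)\le2T^{-6}.$$
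Rounding adds at most $\epsilon/32$, which gives $|\hat w_e-w_e|\le\alpha$.

If this holds for all $e\in U$, the next state is valid, for the following reasons.

- An item moved to $S$ is better than the $|U|-k$ items with the lowest estimates. Its mean exceeds $x'+2\alpha$, which is at least a quarter of the new $q$.
- A discarded item is worse than the $k$ items with the highest estimates.
- A remaining item has $|w_e-x'|\le4\alpha=\epsilon/4$.

At most $T$ phases begin, so invalid states add at most $2NT^{-4}\le1$ to the regret.

Consider a phase $r$ that starts in a valid state with $0<k<|U|$. The set $U$ contains $n=|U|-k$ suboptimal items, and each has $\Delta_e\le\epsilon$. Let $\rho$ be the expected regret of a sampling round. Let $o\ge1/N$ be the smallest probability that a given item of $U$ is examined by a given user in such a round.

By the Chernoff bound, some quota is unmet after $s\ge2m/o$ rounds with probability at most $MNe^{-so/8}$. Doubling loses at most a factor of two, so the expected number of sampling rounds is at most $C(m+\log N)/o$. By Wald's identity and Lemma 6 below, their regret is at most
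$$C(m+\log N)\frac{n\epsilon}{Kq}\le\frac{Cn\log T}{KM\epsilon}+CN\log N.$$
By Jensen's inequality, step 3 has at most $C\log N$ expected announcements per player. Step 4 takes at most $MN(r+5)$ rounds.

Item $e$ is counted in $n$ only while $\epsilon\ge\Delta_e$, so $\sum_r n/\epsilon\le\sum_{e>K}2/\Delta_e$. With $\Delta=\Delta_{K+1}$, there are at most $1+\log_2(1/\Delta)$ phases. Therefore
$$R_T\le\frac{C\log T}{KM}\sum_{e>K}\frac1{\Delta_e}+CMN\log^2(N/\Delta).$$
If $1/\Delta\le N^8$, the last term is at most $CMN\log^2N$. Otherwise $KM^2N\le\Delta^{-1/2}$, so it is at most $C/(KM\Delta)$ and the first term absorbs it. ∎

**Lemma 6.** *In a valid state with $0<k<|U|$, we have $\rho\le C\,o\,n\epsilon/(Kq)$.*

**Proof.** Put $u=|U|$.

Suppose first that $k\le K/2$ or $\epsilon\le q/2$. Then any $K-1$ distinct items of $S\cup U$ that include $S$ are all unattractive with probability at most $2e^{-Kq/8}$. The list has $kn/u$ suboptimal items on average. Replacing them one at a time by optimal items gives
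$$\rho\le2\epsilon e^{-Kq/8}kn/u.$$
Each of the first $\min\{k,\lceil1/(2q)\rceil\}$ positions is examined with probability at least $1/2$, whatever the list. Hence $o\ge k/(4u(1+Kq))$. The claim follows because $x(1+x)e^{-x/8}$ is bounded on $x\ge0$.

Now suppose that $k>K/2$ and $\epsilon>q/2$. It suffices to prove $\rho\le4no/k$.

Let $\pi_j$ be the probability that a uniform $j$-subset of $U$ contains no attractive item. Fix $e\in U$. Deleting $e$ from such a subset if it is present, and a random element otherwise, gives a uniform $(j-1)$-subset of $U\setminus\{e\}$. So, given that $e$ is in position $j$, it is examined with probability at least $\pi_j$. Thus $uo\ge\sum_{j=1}^k\pi_j$.

The difference $\pi_{j-1}-\pi_j$ is the probability that the first attractive item of a random ordering of $U$ is in position $j$. By exchangeability it is nonincreasing in $j$. Put $\theta=\pi_k-\pi_{k+1}$. The optimal list is no better than showing all of $S\cup U$, so
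$$\rho\le\pi_k-\pi_u\le\min\{\pi_k,n\theta\}.$$
Also $\pi_j\ge\max\{\pi_k,(k+1-j)\theta\}$ for $j\le k$, so
$$uo\ge\max\{k\pi_k,\;k^2\theta/2\}.$$
If $n\ge k$, then $\rho\le uo/k\le2no/k$. If $n<k$, then $\rho\le2nuo/k^2\le4no/k$. ∎

### 4.2 Problem C

We state the guarantees for the two subroutines, prove Theorem 4, and then prove the two lemmas.

**Lemma 7.** *Let $H\ge\max\{N,100\}$. With probability at least $1-H^{-3}$,* `mCascadeSift`$(H)$ *plays a non-optimal list in at most $Q\log H\log\log H$ rounds. If also $H\ge Q$, then on the same event every player ends with the true split.*

**Lemma 8.** *There is a threshold $Q_0=(N/g)^{C}$ with the following property. Suppose $\lambda\ge Q_0$ and $w_e+g/2\le z\le1-g$. Run the test of $e$ with error-free reports, and let $\tau$ be the number of blocks it uses. Then*
$$\mathbb E[\ell\tau]\le\frac{\lambda}{M\,\mathrm{kl}(w_e,z)}+Q\ell.$$
*With probability at least $1-2\Lambda^{-14}$, the test certifies $e$ within $Q\log\ell$ reports, and the reported counts take at most $Q\ell$ binary digits in total.*

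**Proof (Theorem 4).** We begin with part (a).

*Step 1: the failure event.* Give each item $e$ a tape of independent draws, $M$ per entry. Sampling rounds of the test of $e$ in which no player is lost read successive entries of this tape. This does not change the law of the process, and the tapes are independent of Stages 1 and 2.

In Stage 2, and in every period or window of Stage 4 before the first switch, the list is constant. Let $\mathcal F$ be the event that at least one of the following occurs, considering only epochs $r<T$ before the first switch.

1. A player's click frequency at position 1 differs from its mean by more than $1/\Lambda$ in Stage 2 or in a window, or by more than $\delta_r$ in a period of epoch $r$.
2. A player sees no click at position 2 in a window where such a click has probability at least $\Lambda^{-2}$ per round.
3. For some item with $w_e\ge z$ and some $n\le\Lambda^2$, the tape of $e$ gives $M\ell n\,\phi(\bar Y_n)\ge\Gamma$.

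Each instance of 1 has probability at most $2e^{-2\Lambda}$ by Hoeffding's inequality. Each instance of 2 has probability at most $e^{-\Lambda}$. There are at most $3T^3$ instances of each, so together they have probability at most $1/T$. By the Chernoff bound, each pair $(e,n)$ in 3 has probability at most $e^{-\Gamma}=1/(T\Lambda^2)$. Therefore
$$\mathbb P(\mathcal F)\le(N+1)/T.$$
In Steps 2 to 4 we work outside $\mathcal F$ and assume nothing about the outcome of Stage 1.

*Step 2: messages are never misread.* The denominators defining the $h_j$ all lie in $[v+1/\Lambda,v+3/\Lambda]$. Hence $h_j\le3h_i$ for all $i,j$.

Suppose the players that are not lost agree on the starting time and the sender of a message. This is true for the first message. While player $j$ listens, every other player $i$ is either lost or within its first $6h_i\ge2h_j$ rounds. So everyone except the sender is quiet, and $j$ hears only real pulses.

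By the distance of the code, $j$ either decodes the message that was sent or becomes lost. If the sender is lost, all symbols are erased and everyone becomes lost. The players that are not lost therefore keep agreeing on the schedule, and the argument applies to the next message.

A confirmed player has received an acknowledgment from every other player. So nobody was lost during the tests, and every test was computed from its tape and ended in a certificate. We conclude:

> $(\star)$ If some player is confirmed, then all players are ready and hold the same split and the same $z$. The anchor $y$ is the first item of $U$, and $w_e<z\le w_y-7/\Lambda$ for all $e\notin S\cup U$.

*Step 3: the players switch together.* Consider epoch $r$. Its timing does not depend on any player's split. If no player is satisfied, all switch at its end.

Suppose some player is satisfied. Then $(\star)$ applies, and that player's estimates give
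$$w_e\in[1/\Lambda,1-1/\Lambda]\ \text{ and }\ w_e\ge w_y-4\delta_r\quad(e\in S\cup U),\qquad w_e\le w_y+4\delta_r\quad(e\in U). \tag{3}$$

In a window of the first form, $w_x\ge z+3/\Lambda$ and $w_{x^{+i}}<z$. Every player's frequency is thus at least $z+2/\Lambda$ without an alarm, and below $z+1/\Lambda$ with one.

In a window of the second form, position 2 is clicked with probability at least $\Lambda^{-2}$ without an alarm, and never with one.

So every player hears exactly the alarms that are raised. All players are ready, so each unsatisfied player raises one. Either all are satisfied and none switches, or all switch together.

*Step 4: a crude bound.* Let $r_0$ be the first epoch with $8\delta_{r_0}<g$. It ends within $Q\Lambda^7$ rounds of the start of play. Suppose the players have not switched by its end. Then $(\star)$ and (3) hold with $r=r_0$. So no item outside an admissible list exceeds an item inside it by more than $8\delta_{r_0}<g$.

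In a non-optimal list of $K$ distinct items, the worst listed item $e$ and the best omitted item $e'$ satisfy $w_e\le w_K\le w_{e'}$ and $w_e<w_{e'}$. This forces $w_{e'}-w_e\ge g$. Hence every admissible list is optimal.

From then until the switch, only raised alarms incur regret. They occur in at most one epoch and last at most $M\Lambda^3$ rounds. After a common switch, Lemma 7 applies to fresh draws and gives expected regret at most $Q\Lambda^2$.

Let $\mathcal G\subseteq\mathcal F^c$ be any event on which there is no switch. We have shown that
$$R_T\le N+1+\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{t\le T}\operatorname{reg}(A_t)\Big]+Q\Lambda^7\,\mathbb P(\mathcal F^c\setminus\mathcal G). \tag{4}$$
Enlarge $Q_0$ so that $\lambda\ge Q_0$ implies $\Lambda\ge18/g$ and the condition on $H=\Lambda^7$ in Lemma 7. If $\lambda<Q_0$, then $\Lambda\le Q$, and (4) with $\mathcal G=\emptyset$ proves (a). Assume from now on that $\lambda\ge Q_0$.

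*Step 5: the typical run.* Let $\mathcal G$ be the event that:

- $\mathcal F$ does not occur;
- Stage 1 succeeds as in Lemma 7;
- the tape of every item with $\Delta_e>0$ gives the success event of Lemma 8;
- every message is decoded by every listener.

Suppose Stage 1 succeeds and the estimates of Stage 2 are accurate. Then all players hold the true split, so $w_y=w_K$ and
$$w_K-9/\Lambda\le z\le w_K.$$
Thus Lemma 8 applies to each tested item. Also $v\ge g\ge1/\Lambda$, so $3/v\le h_j\le13/g$.

By (2), each symbol of a message that is sent is erased with probability at most $e^{-3}<1/20$, independently across symbols. By Hoeffding's inequality, a listener fails to decode it with probability at most $e^{-0.08\beta}\le\Lambda^{-160}$. Consequently
$$\mathbb P(\mathcal F^c\setminus\mathcal G)\le\Lambda^{-21}+2N\Lambda^{-14}+M\Lambda^{7-160}\le\Lambda^{-8},$$
and the last term of (4) is at most $Q$.

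On $\mathcal G$ all players are confirmed, and all are satisfied in every epoch. Stages 2 and 4 cost nothing, and there is no switch. Stage 1 costs at most $Q\ell\log\ell$.

In each slot of a message, everyone is back on the optimal home list after $78/g$ rounds. A message therefore costs at most $156\beta/g\le Q\ell$. There are at most $Q\log\ell$ messages.

The remaining regret comes from sampling, which costs $\Pi\Delta_e$ per round in the test of $e$. Condition on Stages 1 and 2 and apply Lemma 8 to the tapes. Replacing $z$ by $w_K$ changes $1/\mathrm{kl}(w_e,z)$ by at most $Q/\Lambda$, and $\lambda\le\Lambda$. The expected sampling cost on $\mathcal G$ is therefore at most
$$\sum_{e:\Delta_e>0}\Pi\Delta_e\Big(\frac{\lambda}{M\,\mathrm{kl}(w_e,w_K)}+Q\ell\Big)\le\frac{c^*(w)}M\lambda+Q\ell.$$
Now (4) gives $R_T\le c^*(w)\lambda/M+Q\ell\log\ell$. Since $\ell\le Q\log\log T$ and $\log\ell\le Q\log\log\log T$, this proves (a).

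*Step 6: observed actions.* For (b), make three changes. Send all messages, including those of `mCascadeSift`, in plain binary at one bit per round. Omit the calibration loop of `mCascadeSift`. Let an alarm window be one round of the home list, in which a player raises the alarm by visibly deviating.

Nothing now uses position 2, so $K=1$ is allowed. Messages and alarms are received exactly, so the conclusions of Steps 2 to 4 still hold. In Step 5, the messages of Stage 1 take $O(N\log\ell)$ rounds, so by the proof of Lemma 7 that stage costs $Q\ell$. By Lemma 8, the messages of Stage 3 cost $Q\ell$ in total. This proves (b). ∎

**Proof (Lemma 7).** We exclude the following events.

- Player 1 pulses in the calibration loop although $nv\le\mu/2$. By the Chernoff bound this has probability at most $e^{-\mu/6}$.
- Player 1 fails to pulse in the loop although $nv\ge2\mu$. This has probability at most $2e^{-\mu/4}$.
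- A player misses a pulse with $nv>\mu/2$. By (2) this has probability at most $e^{-\mu/2}$.
- An estimate errs by $\epsilon/4$ or more. By Hoeffding's inequality this has probability at most $2e^{-\mu/8}$.

Each bound holds conditionally on the past, as long as no such event has yet occurred. There are at most $3H^2$ events, so all are avoided with probability at least $1-H^{-3}$.

In that case the players leave the loop together with $n\le4\mu/g$, and all bits arrive correctly. The loop and each message take at most $Q\mu$ rounds.

We claim that only items with $w_e>w_K$ enter $S$ and only items with $w_e<w_K$ are discarded. If this holds before a phase, then $w_K$ is the $(K-|S|)$-th largest mean in $U$. So $|x-w_K|<\epsilon/4$, and the claim holds after the phase. Moreover, every item with $|\Delta_e|\ge\epsilon$ leaves $U$.

The first phase with $\epsilon\le g$ has $\epsilon\ge g^2$. It ends within $Q\mu$ rounds of the start and produces the true split, which never changes afterwards. If $H\ge Q$, this happens before round $H$. Later sampling rounds are optimal. Only $O(\log\log H)$ phases begin within $H$ rounds, and each has one message. ∎

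**Proof (Lemma 8).** Write $w=w_e$, and let $Y_s$ be the pooled frequency in block $s$. Call the tape *regular* if
$$\Big|\sum_{a<s\le b}(Y_s-w)\Big|\le3\sqrt{b-a}\qquad\text{for all }0\le a<b\le\Lambda^2.$$
By Hoeffding's inequality and a union bound, this fails with probability at most $2\Lambda^4e^{-18\ell}\le2\Lambda^{-14}$.

Put $\nu=\Gamma/(M\ell\,\mathrm{kl}(w,z))$. None of the quantities $Q$ below depends on $Q_0$, which we choose last. For large $Q_0$ we have $\ell\le\lambda^{0.01}$. Since $g^2/2\le\mathrm{kl}(w,z)\le1/g$, it follows that
$$\lambda^{0.99}/Q\le\nu\le Q\lambda,\qquad n_0\le\nu/4,\qquad 2\nu\le\Lambda^2.$$

On $[w-g/4,w+g/4]$ we have $\phi\ge g^2/8$ and $|\phi'|\le Q$. So $\phi(w)/\phi(x)$ is $Q$-Lipschitz there.

Assume the tape is regular. For $n_0\le n\le\Lambda^2$ we have $|\bar Y_n-w|\le3\lambda^{-3/8}\le g/4$. Since $f(n)=\nu\phi(w)/\phi(\bar Y_n)$,
$$|f(n)-\nu|\le Q\lambda^{5/8}\le\nu^{3/4}/10. \tag{5}$$
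For $\nu/2\le a<b\le2\nu$, the identity
$$\bar Y_b-\bar Y_a=\frac1b\sum_{a<s\le b}(Y_s-w)-\frac{b-a}b(\bar Y_a-w)$$
gives $|\bar Y_b-\bar Y_a|\le17\sqrt{b-a}/\nu$. Hence, for a fixed $Q_1=(N/g)^C\ge1$,
$$|f(b)-f(a)|\le Q_1\sqrt{b-a}. \tag{6}$$

After a report at $n$ with positive deficit, the next report is at most $f(n)+1\le2\nu$. So the test never gives up, and it ends with a certificate.

By (5), the first deficit $d_0$ lies in $[\nu/2,2\nu]$. The second report is within one of $f(n_0)-d_0^{3/4}$. It therefore occurs after block $\nu/2$, and its deficit is at least $(\nu/2)^{3/4}-\nu^{3/4}/5-1>0$. From the second report on, (6) shows that consecutive deficits $d>0$ and $d'$ satisfy
$$|d'-d^{3/4}|\le Q_1\sqrt{d+1}+2. \tag{7}$$

Put $D=(32Q_1)^4$. If $d\ge D$, then (7) gives $0\le d'\le2d^{3/4}\le d^{4/5}$. So after $O(\log\log\nu)=O(\log\ell)$ reports, the deficit at some report $a$ is below $D$.

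By (6), the deficit at a later report $b$ is at most $D+Q_1\sqrt{b-a}-(b-a)$. This is always at most $2D$, and it is nonpositive once $b-a\ge2D$. Hence there are at most $Q\log\ell$ reports.

A batch that follows a deficit $d$ has at most $d+1$ blocks. Its counts take $O(\log(d+2)+\log\ell)$ digits per player. The values $\log d$ start at $O(\ell)$ and decay geometrically while $d\ge D$. The first report takes $O(\ell)$ digits per player. The total is at most $Q(\ell+\log^2\ell)\le Q\ell$.

It remains to bound $\mathbb E\tau$. On a regular tape, (7) shows that the final deficit is at least $-Q$. Thus
$$M\ell\tau\,\phi(\bar Y_\tau)\le\Gamma+Q\ell.$$
Consider the log-likelihood ratio
$$Z_n=M\ell\sum_{s\le n}\Big(Y_s\log\frac wz+(1-Y_s)\log\frac{1-w}{1-z}\Big)=M\ell n\big(\mathrm{kl}(\bar Y_n,z)-\mathrm{kl}(\bar Y_n,w)\big).$$
On a regular tape $\bar Y_\tau<z$, so $Z_\tau\le\Gamma+Q\ell$. On any tape, $Z_\tau\le Q\ell\Lambda^2$. Since $\tau$ is a bounded stopping time, Wald's identity gives
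$$M\ell\,\mathrm{kl}(w,z)\,\mathbb E\tau=\mathbb EZ_\tau\le\Gamma+Q\ell\le\lambda+Q\ell.$$
Dividing by $M\,\mathrm{kl}(w,z)$ finishes the proof. ∎

### 4.3 The Lower Bound

**Proof (Theorem 5).** Let $o_e(A)$ be the probability that a user examines $e$ in the list $A$. We first show that
$$\operatorname{reg}(A)\ge\Pi\sum_{e:\Delta_e>0}\Delta_e\,o_e(A). \tag{8}$$
Deleting repeated copies and appending new items does not increase the left side or decrease the right side. So assume that $A=(a_1,\dots,a_K)$ has distinct items.

Order $\{1,\dots,K\}$ as $(b_1,\dots,b_K)$ with $b_k=a_k$ whenever $a_k\le K$. Telescoping, as in Kveton et al. (2015), gives
$$\operatorname{reg}(A)=\sum_{k=1}^K\Big(\prod_{j<k}(1-w_{a_j})\Big)(w_{b_k}-w_{a_k})\Big(\prod_{j>k}(1-w_{b_j})\Big).$$
The first factor is $o_{a_k}(A)$. The second is at least $\max\{\Delta_{a_k},0\}$, and the third is at least $\Pi$. This proves (8).

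Fix $e$ with $\Delta_e>0$, and let $O_e=\mathbb E_w\sum_to_e(A_t)$. For $0<\eta\le g/2$, obtain $w'$ from $w$ by raising $w_e$ to $w_K+\eta$. Then $g(w')\ge\eta$. By the chain rule, the relative entropy between the laws of the full history under $w$ and $w'$ is $MO_e\,\mathrm{kl}(w_e,w_K+\eta)$.

Let $\mathcal E$ be the event that $e$ is listed in at least $T/2$ rounds. Under $w$, a list containing $e$ has regret at least $\Pi\Delta_e\ge\Pi\eta$. Under $w'$, a list omitting $e$ has regret at least $\Pi\eta$. The Bretagnolle–Huber inequality states that $\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. With Markov's inequality it yields
$$MO_e\,\mathrm{kl}(w_e,w_K+\eta)\ge\log T-\log\frac{4(R_T(w)+R_T(w'))}{\Pi\eta}.$$

For an efficient family, take $\eta=1/\log T$. The right side is then at least $\log T-O(\log\log T)$, while $\mathrm{kl}(w_e,w_K+\eta)=\mathrm{kl}(w_e,w_K)+O(1/\log T)$. Hence
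$$O_e\ge\frac{\log T}{M\,\mathrm{kl}(w_e,w_K)}-O(\log\log T).$$
Summing with (8) proves the first claim. For the second, fix $\eta$, let $T\to\infty$, and then let $\eta\to0$. ∎

## 5 Conclusion

Once the list has two positions, players with hidden actions and private clicks match the optimal regret of a central learner up to doubly logarithmic terms, with or without ties. Repeated items make this possible, both as a channel with one-sided errors and as an alarm that is free until raised.

Our strategies use the horizon. Theorem 4 excludes attraction probabilities equal to $0$ or $1$, and its exponent $C$ is not optimized. We do not treat Problem C with $K=1$, and we do not determine the exact second-order term.
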